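\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,times}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{summary}{Summary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}

\title{Doubly weighted quantile regression for unknown selection on outcomes and covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that a smooth linear quantile regression model is identified from complete cases alone when the probability of being a complete case is an unknown function of the covariates times an unknown function of the outcome. Covariates and outcomes may both be missing, each for reasons related to its own value. No instrument, parametric error distribution, or parametric selection equation is needed. Under overlap, identification holds if and only if the slope on a continuous covariate vanishes on no interval of quantiles. Without overlap, the only further exceptions are pure location and pure scale models, and their observationally equivalent alternatives are listed in full. The paper proposes a doubly weighted estimator that is consistent under either the complete-case assumption or missing at random, with no need to know which one holds. The estimator is asymptotically normal with parametric weights, and it keeps the $\sqrt N$ rate when the weights are nonparametric on a bounded range of outcomes. The results carry over to quantile treatment effects under nonrandom assignment.
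\end{abstract}

\section{Introduction}
Researchers who lose observations to missing data must decide whether to weight the cases that remain. Negi (2020) shows that weighting is harmless when only outcomes are missing and they are missing at random (MAR). The weights are then functions of covariates and treatment, so a correctly specified conditional mean or quantile function is estimated consistently whether they are right or wrong. That paper closes by asking what can be done if covariates are missing too, or if selection depends on unobservables.

In both cases the appropriate weights may depend on the outcome, and the robustness disappears. If a covariate is missing for reasons related to its own value, the unweighted estimator is consistent and MAR weighting generally makes it inconsistent. If it is missing for reasons related to the outcome, the reverse is true [Wooldridge (2007), White and Carlin (2010), Bartlett et al.\ (2014)]. Recent work refines the conditions under which each estimator is valid [Mathur et al.\ (2026), Vazquez et al.\ (2026)], but the researcher must still know which mechanism is at work.

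This paper shows that in the linear quantile model of Koenker and Bassett (1978) the data can make this decision. Suppose that the selection probability is an unknown function of the covariates times an unknown function of the outcome. This covers both mechanisms above, their combination, and outcomes that are missing because of their own value. The main theorem finds every way in which reweighting by a function of the outcome can turn one linear quantile model into another. When the covariate is relevant there are only four. All four occur in pure location or pure scale models, and all four violate overlap. The complete cases therefore identify the whole quantile process, together with the way selection depends on the outcome.

The proof is geometric. Selection of this form does not change the cross derivative of the log density. Along each quantile line, that derivative is a rational function whose only possible pole is the point where the line touches the envelope of its family. I show that two transversal families can share such a function only if each consists of concurrent or parallel lines, or both are tangent to one conic. The conic is then ruled out because densities must be integrable.

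Estimation takes two steps. The first chooses the outcome weights under which linear quantiles fit best, and the second is a weighted quantile regression. One might expect nonparametric weights to slow the rate of convergence. When they are constant in the tails they do not, because the linearized problem reduces to an ordinary differential equation.

The closest earlier result is that of Zhang et al.\ (2016), who study outcome-dependent selection when the error is additive and independent of the covariate. The special roles of exponential tilting and of normal errors in the location case go back to their analysis. A linear model with independent errors has the same slope at every quantile, whereas here the slope is an unknown function. Other results under unknown selection use a parametric outcome distribution [Liang and Qin (2000), Chen (2001), Tang et al.\ (2003)] or normal mixtures with a restricted selection equation [Miao et al.\ (2016)]. The econometric literature uses an excluded variable [D'Haultf{\oe}uille (2010), Arellano and Bonhomme (2017)] or restrictions on the extreme tail [D'Haultf{\oe}uille et al.\ (2018)], and it needs covariates for the units whose outcomes are missing. To my knowledge, identification of the general linear quantile model from the selected sample alone is new. The idea that a functional relation among families of lines forces them to be algebraic comes from web geometry [Pereira and Pirio (2015)], although no theorem of that subject is used.

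The paper proceeds as follows. Section \ref{model} sets out the model. Section \ref{id} gives the identification results and their limits. Sections \ref{theory} and \ref{np} develop the asymptotic theory for parametric and nonparametric weights. Section \ref{te} turns to treatment effects and section \ref{end} concludes. Proofs are in appendix \ref{prf}.

\section{The population model and the selection mechanism}\label{model}
Let $Y$ be an outcome, $T$ a continuous scalar covariate, and $Z$ a vector of other covariates. Let $S=1$ if all of $(Y,T,Z)$ are recorded. Only the distribution of $(Y,T,Z)$ given $S=1$ is assumed to be available.

Given open intervals $\cT$ and $\cY$, a \textit{linear quantile model} on $\cT\times\cY$ is a pair of $C^3$ functions $A,B$ on $(0,1)$ such that, for each $t\in\cT$,
\[
J(\tau,t)\equiv A'(\tau)+tB'(\tau)>0
\]
and $\tau\mapsto A(\tau)+tB(\tau)$ maps $(0,1)$ onto $\cY$. The distribution with this quantile function has distribution function $F(y|t)$ and density $f(y|t)$. The range $\cY$ may be the real line, a bounded interval, or a half-line. A half-line is taken to be $(0,\infty)$ after a shift and a reflection.

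\begin{assumption}{(Linear conditional quantiles)}\label{as:lin}
Given $Z=z$, the support of $T$ contains an open interval $\cT$. On this support the $\tau^{th}$ conditional quantile of $Y$ is $A(\tau)+TB(\tau)$, where $(A,B)$ is a linear quantile model on $\cT\times\cY$ for every such interval. The objects $A$, $B$ and $\cY$ may depend on $z$ in any way. \qed
\end{assumption}

\begin{assumption}{(Relevance)}\label{as:rel}
For each $z$, the slope $B$ vanishes on no interval. \qed
\end{assumption}

The slope may change sign and may be zero at some quantiles. Two special cases will matter. In a \textit{location model}, $\cY=\R$ and $B$ is constant, so $Y=BT+\varepsilon$. In a \textit{scale model}, $\cY=(0,\infty)$ and $Y=(s_0+s_1T)\varepsilon$. In both, $\varepsilon$ is independent of $T$ given $Z$.

\begin{assumption}{(Separable selection)}\label{as:sel}
There are unknown positive measurable functions $a$ and $b$ such that
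\begin{equation}\label{eq:sel}
\Pb(S=1|Y,T,Z)=a(T,Z)\cdot b(Y,Z).
\end{equation}
I say that \emph{overlap} holds if each $b(\cdot,z)$ is bounded away from zero. \qed
\end{assumption}

Equation (\ref{eq:sel}) only excludes an interaction between $Y$ and the single covariate $T$ in the log selection probability. It covers the complete-case assumption, where $b\equiv1$. It covers a covariate $T$ that is MAR given $(Y,Z)$, where $a\equiv1$. It also covers the case where $T$ and $Y$ are lost independently, each with a probability that depends on its own value and on $Z$. Since $T$ may affect both the outcome and selection, it is not an instrument.

\section{Identification of the quantile process}\label{id}
Among complete cases the conditional density of $Y$ is proportional to $b\cdot f$. This gives the following reduction, in which $z$ is suppressed.

\begin{lemma}{(Observational equivalence)}\label{lem:eq}
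Suppose that two populations satisfy assumptions \ref{as:lin} and \ref{as:sel} and have the same complete-case distribution. Then for almost every $z$ there are $C^2$ functions $c$ and $u$ such that
\begin{equation}\label{eq:tilt}
\tilde f(y|t)=e^{c(t)+u(y)}f(y|t)\quad\text{on }\cT\times\cY,
\end{equation}
and $u-\log(b/\tilde b)$ is constant almost everywhere. \qed
\end{lemma}

The main theorem solves equation (\ref{eq:tilt}).

\begin{theorem}{(Reweightings that preserve linear quantiles)}\label{th:rigid}
Let $f$ and $\tilde f$ be the densities of two linear quantile models on $\cT\times\cY$ that satisfy (\ref{eq:tilt}). Suppose that the slope of the first model vanishes on no interval. If $u$ is not constant then, up to an additive constant in $u$, one of the following holds:
\begin{enumerate}
\item[i)] $f$ is a location model and $u(y)=\lambda y$;
\item[ii)] $f$ is a location model with normal errors and $u(y)=\lambda_1y+\lambda_2y^2$;
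\item[iii)] $f$ is a scale model and $u(y)=\lambda\log y$;
\item[iv)] $f$ is a scale model with inverse gamma errors and $u(y)=\lambda_1\log y+\lambda_2/y$.
\end{enumerate}
Conversely, each of these gives a linear quantile model whenever $e^uf(\cdot|t)$ is integrable for all $t\in\cT$. \qed
\end{theorem}

Every nonconstant $u$ in this list is unbounded, and none arises for a bounded outcome. Identification follows.

\begin{theorem}{(Identification)}\label{th:id}
Let assumptions \ref{as:lin} and \ref{as:sel} hold. The following statements apply to almost every $z$.
\begin{enumerate}
\item[i)] Among populations with overlap, $(A,B)$ is identified from the complete cases if and only if $B$ vanishes on no interval. In that case $b(\cdot,z)$ is identified up to a constant factor.
\item[ii)] Let assumption \ref{as:rel} hold and drop overlap. Then $(A,B)$, and $b(\cdot,z)$ up to a constant factor, are still identified unless the model is a location or a scale model.
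\item[iii)] Let assumption \ref{as:rel} hold and drop overlap. In a location model, $B$ is identified unless the errors are normal. In a scale model, $B/(A+tB)$ is identified unless the errors are inverse gamma. \qed
\end{enumerate}
\end{theorem}

For an outcome with full support, part ii) says that any variation in the slope across quantiles makes overlap unnecessary. Thus the heterogeneity that motivates quantile regression also helps to identify it.

The next result shows what the theorem depends on. Suppose that $Y$ is always observed, that $T$ is sometimes missing, and that the outcomes of the incomplete cases are available too.

\begin{proposition}{(Limits to robustness)}\label{pr:limit}
For each of the following statements there are two populations with overlap and with the same distribution of $(Y,S,S\cdot T)$. Selection depends only on $T$ in the first and only on $Y$ in the second.
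\begin{enumerate}
\item[i)] At any given finite set of levels, both populations have linear conditional quantiles. All the slopes are negative in the first and positive in the second.
\item[ii)] The first population satisfies assumptions \ref{as:lin} and \ref{as:rel}. At every level its coefficients differ from the pseudo true quantile regression coefficients of the second. \qed
\end{enumerate}
\end{proposition}

By part i), linearity at finitely many quantiles does not even identify the sign of the slope. By part ii), no estimator can be consistent under the complete-case assumption and also recover the pseudo true coefficients of an arbitrarily misspecified model under MAR. This second kind of robustness, which Negi (2020) obtains for missing outcomes, does not extend to missing covariates.

\section{Asymptotic theory under parametric weights}\label{theory}
For estimation I use the usual specification $X^\top\beta(\tau)$, where $X=(1,T,Z^\top)^\top\in\R^p$. Let $\cW$ be a class of outcome weights $\omega(y,z)$ and let $\chi(x)$ be a covariate weight chosen by the researcher. Fix a point $y_0\in\cY$.

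\begin{assumption}{(Sampling and weights)}\label{as:est}
Assumptions \ref{as:lin}--\ref{as:sel} hold and:
\begin{enumerate}
\item[i)] $\{(Y_i,X_i):i=1,\dots,N\}$ are i.i.d.\ complete cases, and the support $\cX$ of $X$ is compact and spans $\R^p$;
\item[ii)] for every $x\in\cX$ the conditional quantile function is $x^\top\beta(\tau)$, its derivative $J(\tau,x)$ is positive, and its range is the same interval $\cY$;
\item[iii)] the members of $\cW$ are continuous, $C^2$ in $y$, uniformly bounded away from zero and infinity, and satisfy $\omega(y_0,z)=1$;
\item[iv)] $\cW$ is compact in the supremum norm, is a Donsker class, and contains $\omega_0(y,z)=b(y_0,z)/b(y,z)$;
\item[v)] $\chi\geq0$ is $C^\infty$ and $\E[\chi(X)XX^\top]$ is nonsingular. \qed
\end{enumerate}
\end{assumption}

There is no model for $a$. Identify $x$ with its nonconstant coordinates and let $\mathcal B$ be a bounded open box containing $\cX$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathcal B)$. Following Dom\'inguez and Lobato (2004), I measure lack of fit with indicator instruments:
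\begin{align*}
M_N(\omega,\theta,\tau)(x)&=\frac1N\sum_{i=1}^N\omega(Y_i,Z_i)\big(\one\{Y_i\le X_i^\top\theta\}-\tau\big)\one\{X_i\le x\},\\
Q_N(\omega)&=\int_0^1\inf_{\theta\in\R^p}\|M_N(\omega,\theta,\tau)\|^2\,d\tau .
\end{align*}
The first step minimizes $Q_N$ over $\cW$ to obtain $\hat\omega$. With $\rho_\tau(e)=(\tau-\one\{e<0\})e$, the second step computes
\begin{equation}\label{eq:est}
\hat\beta(\tau)=\operatorname*{argmin}_\theta\sum_{i=1}^N\chi(X_i)\cdot\hat\omega(Y_i,Z_i)\cdot\rho_\tau(Y_i-X_i^\top\theta).
\end{equation}

\begin{theorem}{(Consistency)}\label{th:cons}
Under assumption \ref{as:est}, $\|\hat\omega-\omega_0\|_\infty\overset{p}{\to}0$ and $\hat\beta(\tau)\overset{p}{\to}\beta(\tau)$ for each $\tau\in(0,1)$. \qed
\end{theorem}

The proof uses theorem \ref{th:rigid} to show that the population criterion has a single zero. It does not require $\cW$ to be parametric.

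\begin{corollary}{(Robustness to the missingness mechanism)}\label{co:either}
Let $1\in\cW$ and maintain assumption \ref{as:est} apart from its conditions on selection. Then $\hat\beta(\tau)$ is consistent if either
\begin{enumerate}
\item[i)] the selection probability is any positive function of $X$, or
\item[ii)] the selection probability is a positive function $r(Y,Z)$ with $r(y_0,z)/r(y,z)\in\cW$. \qed
\end{enumerate}
\end{corollary}

Both cases satisfy (\ref{eq:sel}) with $\omega_0\in\cW$, so the corollary is immediate.

To state the limit distribution, let $\mu(dx)=a(x)b(y_0,z)\Pb(X\in dx)/\Pb(S=1)$. Weighting the complete-case distribution by $\omega_0$ gives the finite measure $\mu(dx)f(y|x)dy$. For bounded functions $r(x)$ and $h(y,z)$, define
\[
(\cI r)(x)=\int_{\tilde x\le x}r(\tilde x)\,\mu(d\tilde x),\qquad
(K_\tau h)(x)=\int h(y,z)\big(\one\{y\le x^\top\beta(\tau)\}-\tau\big)f(y|x)\,dy .
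\]
Given a vector of functions $k(y,z)$, let $\bar k_\tau$ be the residual from the projection in $L^2(\mathcal B)$ of $\cI K_\tau k$ on the components of $\cI(x/J(\tau,x))$. Set
\begin{gather*}
V=\int_0^1\langle\bar k_\tau,\bar k_\tau^\top\rangle\,d\tau,\qquad
H_\tau=\int\frac{\chi(x)\,xx^\top}{J(\tau,x)}\,d\mu,\qquad
C_\tau=\int\chi\,x\,(K_\tau k)^\top d\mu,\\
m_{i\tau}=\omega_0(Y_i,Z_i)\big(\one\{Y_i\le X_i^\top\beta(\tau)\}-\tau\big).
\end{gather*}

\begin{theorem}{(Asymptotic normality)}\label{th:norm}
In addition to assumption \ref{as:est}, let $\cW$ consist of the functions $\exp(\delta^\top k)$, where $\delta$ ranges over a compact set with the true value $\delta_0$ in its interior. Let the components of $k$ be bounded, continuous, $C^2$ in $y$, zero at $y=y_0$, and linearly independent on the support of $(Y,Z)$. Then $V$ is positive definite and
\begin{align*}
\sqrt N(\hat\delta-\delta_0)&=N^{-1/2}\sum_{i=1}^Nd_i+o_p(1),\qquad
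d_i=-V^{-1}\int_0^1m_{i\sigma}\big\langle\bar k_\sigma,\one\{X_i\le\cdot\}\big\rangle\,d\sigma,\\
\sqrt N\big(\hat\beta(\tau)-\beta(\tau)\big)&\overset{d}{\to}\mathcal N\big(0,H_\tau^{-1}\Omega_\tau H_\tau^{-1}\big),\qquad
\Omega_\tau=\mathrm{Var}\big[\chi(X_i)X_im_{i\tau}+C_\tau d_i\big].
\end{align*}
\qed
\end{theorem}

The rank condition on $V$ is proved and not assumed. The complete-case assumption is the hypothesis $\delta_0=0$, which is a regular point of the model. It can therefore be tested, and inference on $\beta(\tau)$ is valid without a pretest.

\section{The weighting function is nonparametric}\label{np}
Now let $\cW$ be infinite dimensional. I consider weights that depend only on the outcome and are constant on each side of a compact interval $I_0\subset\cY$. The two constants are unknown. For example, $\cW$ may consist of all such normalized functions for which $\log\omega$ and its first two derivatives are bounded and Lipschitz with a given constant.

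\begin{theorem}{(Parametric rate with nonparametric weights)}\label{th:np}
In addition to assumption \ref{as:est}, suppose that:
\begin{enumerate}
\item[i)] every $\omega\in\cW$ is a function of $y$ whose derivative vanishes outside $I_0$;
\item[ii)] $\beta$ is $C^\infty$, and the coefficient $B(\tau)$ on $T$ is nonzero for every $\tau$;
\item[iii)] $\mu$ has a positive $C^\infty$ density on an open set $O\subset\R^{p-1}$, and $\chi$ has compact support in $O$.
\end{enumerate}
Then $\hat\beta(\tau)-\beta(\tau)=O_p(N^{-1/2})$ for each $\tau\in(0,1)$. \qed
\end{theorem}

The estimator is still (\ref{eq:est}), and it involves no bandwidth or sieve dimension. The proof applies a differential operator that removes every perturbation of the quantile coefficients from the linearized moment conditions. What remains is a fourth-order ordinary differential equation for the derivative of the error in the weights. Smooth averages of that error are therefore of the same order as the sampling error in the moments, and only such averages enter the second step to first order.

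\section{Estimation of treatment effects}\label{te}
Let $W$ be a binary treatment, with potential outcomes $Y(0)$ and $Y(1)$. Let $S=1$ if the outcome, the covariates and the treatment are all recorded.

\begin{corollary}{(Treatment effects)}\label{co:te}
For $g=0,1$, suppose that $Y(g)$ is independent of $W$ given $X$ and that $\Pb(W=g|X)>0$. Suppose that $Y(g)$ has conditional quantiles $X^\top\beta_g(\tau)$ satisfying assumptions \ref{as:lin} and \ref{as:rel}, and that
\[
\Pb(S=1|Y(g),X,W=g)=a_g(X)\cdot b_g(Y(g),Z)>0
\]
with overlap. Then the conditional quantile treatment effect $X^\top[\beta_1(\tau)-\beta_0(\tau)]$ is identified from the complete cases. If the distribution of $X$ is also identified, so are the unconditional quantile treatment effects and, when the means exist, the average treatment effect. \qed
\end{corollary}

When covariates are always observed, the corollary replaces MAR with a condition under which outcomes may be missing because of their own value.

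\begin{summary} Estimation with nonrandom assignment and unknown selection
\begin{enumerate}
\item[1.] Within each treatment group, keep the complete cases and minimize $Q_N$ to obtain $\hat\omega_g$.
\item[2.] Solve (\ref{eq:est}) in each group and report $x^\top[\hat\beta_1(\tau)-\hat\beta_0(\tau)]$. Theorems \ref{th:cons}--\ref{th:np} apply group by group, and no model for the propensity score is needed.
\end{enumerate}
\end{summary}

\section{Conclusion}\label{end}
With missing covariates, the choice between weighting and not weighting is usually made by assumption. This paper shows that a researcher who maintains a linear quantile model need not make it. Under overlap and separable selection, the complete cases determine the quantile process and the outcome weights, and one estimator is consistent under either of the usual mechanisms.

The identification comes from linearity across quantiles, and proposition \ref{pr:limit} shows that finitely many quantiles cannot replace it. Some questions remain open. Theorem \ref{th:np} gives a rate but no limit distribution, and it requires weights that are constant in the tails. I have also not studied efficiency or finite sample behavior. Precision may be poor near the four cases of theorem \ref{th:rigid}.

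\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Arellano, M. and S. Bonhomme (2017): ``Quantile selection models with an application to understanding changes in wage inequality,'' \textit{Econometrica}, 85, 1--28.

Bartlett, J. W., J. R. Carpenter, K. Tilling, and S. Vansteelandt (2014): ``Improving upon the efficiency of complete case analysis when covariates are MNAR,'' \textit{Biostatistics}, 15, 719--730.

Chen, K. (2001): ``Parametric models for response-biased sampling,'' \textit{Journal of the Royal Statistical Society B}, 63, 775--789.

D'Haultf{\oe}uille, X. (2010): ``A new instrumental method for dealing with endogenous selection,'' \textit{Journal of Econometrics}, 154, 1--15.

D'Haultf{\oe}uille, X., A. Maurel, and Y. Zhang (2018): ``Extremal quantile regressions for selection models and the black--white wage gap,'' \textit{Journal of Econometrics}, 203, 129--142.

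Dom\'inguez, M. A. and I. N. Lobato (2004): ``Consistent estimation of models defined by conditional moment restrictions,'' \textit{Econometrica}, 72, 1601--1615.

Fischer, G. (2001): \textit{Plane Algebraic Curves}, American Mathematical Society.

Harris, J. (1992): \textit{Algebraic Geometry: A First Course}, Springer.

Koenker, R. and G. Bassett (1978): ``Regression quantiles,'' \textit{Econometrica}, 46, 33--50.

Liang, K.-Y. and J. Qin (2000): ``Regression analysis under non-standard situations: a pairwise pseudolikelihood approach,'' \textit{Journal of the Royal Statistical Society B}, 62, 773--786.

Mathur, M. B., S. Seaman, W. Zhang, S. McGrath, and I. Shpitser (2026): ``Estimating conditional means under missingness-not-at-random with incomplete auxiliary variables,'' arXiv:2611.26891.

Miao, W., P. Ding, and Z. Geng (2016): ``Identifiability of normal and normal mixture models with nonignorable missing data,'' \textit{Journal of the American Statistical Association}, 111, 1673--1683.

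Negi, A. (2020): ``Doubly weighted M-estimation for nonrandom assignment and missing outcomes,'' arXiv:2011.11485.

Pereira, J. V. and L. Pirio (2015): \textit{An Invitation to Web Geometry}, Springer.

Tang, G., R. J. A. Little, and T. E. Raghunathan (2003): ``Analysis of multivariate missing data with nonignorable nonresponse,'' \textit{Biometrika}, 90, 747--764.

van der Vaart, A. W. and J. A. Wellner (1996): \textit{Weak Convergence and Empirical Processes}, Springer.

Vazquez, J. E., Y. Shen, J. Akulian, C. Hochberg, T. J. Iwashyna, E. A. Stuart, and J. Tong (2026): ``Federated learning with incomplete data: when to use complete cases and when to weight,'' arXiv:2605.20125.

White, I. R. and J. B. Carlin (2010): ``Bias and efficiency of multiple imputation compared with complete-case analysis for missing covariate values,'' \textit{Statistics in Medicine}, 29, 2920--2931.

Wooldridge, J. M. (2007): ``Inverse probability weighted estimation for general missing data problems,'' \textit{Journal of Econometrics}, 141, 1281--1301.

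Zhang, K., J. Zhang, B. Huang, B. Sch\"olkopf, and C. Glymour (2016): ``On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection,'' \textit{Proceedings of the 32nd Conference on Uncertainty in Artificial Intelligence}.
\par\endgroup

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{prf}
\subsection{Identification}

\begin{proof}[\textup{\textbf{Proof of Lemma \ref{lem:eq}}}]
Selection probabilities are positive, so the two populations have the same supports. For a dense set of $t\in\cT$, the function $\log(\tilde f/f)-\log(b/\tilde b)$ is almost everywhere constant in $y$. Fix one such $t_1$ and put $u=\log(\tilde f/f)(\cdot|t_1)$. By continuity, $\log(\tilde f/f)-u$ is constant in $y$ for every $t$. The implicit function theorem shows that $F$ and $\tilde F$ are $C^3$ in $(t,y)$. Hence $c$ and $u$ are $C^2$.
\end{proof}

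The next proof uses three classical facts over $\mathbb C$ [Harris (1992), Fischer (2001)].
\begin{enumerate}
\item[(F1)] The projection of an algebraic set contains a Zariski open dense subset of its Zariski closure (Chevalley).
\item[(F2)] A line meets an irreducible projective plane curve of degree $n$, other than itself, in $n$ points counted with multiplicity (B\'ezout).
\item[(F3)] An irreducible plane curve has finitely many singular points. If $n\ge2$, all but finitely many of its tangent lines touch it at exactly one point, with multiplicity two.
\end{enumerate}

\begin{proof}[\textup{\textbf{Proof of Theorem \ref{th:rigid}}}]
Objects belonging to the second model carry a tilde. The slopes of the two quantile lines through $(t,y)$ are the $C^3$ functions
\[
v(t,y)=B(F(y|t)),\qquad w(t,y)=\tilde B(\tilde F(y|t)).
\]
Put $\Delta=w-v$, $s=v+w$, $L=\log f$ and $\tilde L=L+c+u$. Steps 1--3 do not use the hypothesis on $B$ and are symmetric in the two models.

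\medskip\noindent\textit{Step 1: Differential identities.}
Let $D=\partial_t+v\partial_y$ and $\tilde D=\partial_t+w\partial_y=D+\Delta\partial_y$. Both $F$ and $v$ are constant along quantile lines, so $DF=Dv=0$. Differentiating in $y$ gives
\[
DL=-v_y,\qquad Dv_y=-v_y^2,\qquad DL_y=-v_{yy}-v_yL_y .
\]
The same identities hold for $(\tilde D,w,\tilde L)$. Subtracting $DL=-v_y$ from $\tilde D\tilde L=-w_y$ yields
\begin{equation}\label{a1}
\Delta L_y=-\Delta_y-c'-wu',\qquad \Delta\tilde L_y=-\Delta_y-c'-vu'.
\end{equation}
Also $D\Delta=Dw=-\Delta w_y$ and $D\Delta_y=-s_y\Delta_y-\Delta w_{yy}$. Applying $D$ to the first equation in (\ref{a1}) therefore gives
\[
s_y(\Delta_y+c'+wu')-\Delta v_{yy}=s_y\Delta_y+\Delta w_{yy}-c''+\Delta w_yu'-vwu'',
\]
which simplifies to
\begin{equation}\label{a2}
\Delta s_{yy}=c''+s_yc'+(vwu')_y .
\end{equation}
Finally, let $[t-\epsilon,t+\epsilon]\subset\cT$. Since $J>0$ on this interval and quantile lines stay in $\cY$,
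\begin{equation}\label{a3}
|v_y|=|B'|/J\le1/\epsilon,\qquad |v(t,y)|\le\mathrm{dist}(y,\partial\cY)/\epsilon .
\end{equation}
The same bounds hold for $w$.

\medskip\noindent\textit{Step 2: $\Delta s_{yy}$ vanishes identically.}
Take a point at which $\Delta\ne0$. If $v_{yy}=w_{yy}=0$ there, nothing needs proof. Otherwise assume by symmetry that $v_{yy}\ne0$. Note that $v_{yy}=\kappa/J^3$, where $\kappa=A'B''-A''B'$. By continuity, it suffices to find in each neighborhood of the point an open set on which $s_{yy}=0$.

The map $(t,y)\mapsto(\tau,\sigma)=(F,\tilde F)$ has Jacobian $f\tilde f\Delta\neq0$. Hence each neighborhood contains an open set on which $\Delta\ne0$ and which is mapped diffeomorphically onto a rectangle $U\times\tilde U$. Since $\kappa\ne0$ near the point, we may shrink $U$ so that $\kappa$, $B$ and $B'$ have no zeros on it. On the rectangle,
\begin{equation}\label{a4}
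t=\frac{\tilde A(\sigma)-A(\tau)}{B(\tau)-\tilde B(\sigma)} .
\end{equation}
We have $L_y=-J_\tau/J^2$ and $F_t=-B/J$. Along the quantile line of level $\tau$ this gives
\[
L_{ty}=\frac{P}{J^4},\qquad P=-B''J^2+2B'JJ_\tau+BJJ_{\tau\tau}-2BJ_\tau^2 .
\]
Here $J$ is affine in $t$ and $P$ has degree at most two in $t$. Since $L_{ty}=\tilde L_{ty}$,
\begin{equation}\label{a5}
P(\tau,t)\,\tilde J(\sigma,t)^4=\tilde P(\sigma,t)\,J(\tau,t)^4\quad\text{at the value (\ref{a4}), for all }(\tau,\sigma)\in U\times\tilde U.
\end{equation}

Let $\xi=-A'/B'$ be the root of $J(\tau,\cdot)$ and put $\zeta=A+\xi B$. Then
\[
\xi'=\kappa/B'^2\ne0,\qquad \zeta'=B\xi',\qquad P(\tau,\xi)=-2B\kappa^2/B'^2\ne0 .
\]
Because $d\zeta/d\xi=B$ is strictly monotone, the points $(\xi,\zeta)$ trace the graph $\mathcal E$ of a strictly convex or strictly concave function. Its tangents are the quantile lines.

Represent a line $y=\alpha_0+\alpha_1t$ by the point $\alpha\in\mathbb C^2$. Let
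\[
p_\tau=(A(\tau),B(\tau)),\qquad \Lambda_\tau=\{\alpha:\alpha_0+\xi(\tau)\alpha_1=\zeta(\tau)\}.
\]
Thus $\Lambda_\tau$ consists of the lines through $(\xi(\tau),\zeta(\tau))$. It has direction $(-\xi,1)$ and is the tangent to the arc $\tau\mapsto p_\tau$ at $p_\tau$. A line meets $\mathcal E$ at most twice, so any given $\alpha$ lies on at most two of the $\Lambda_\tau$. Their points at infinity are distinct.

Fix $t_0\in\cT$ and divide $\tilde J$ and $\tilde P$ by $\tilde J(\sigma,t_0)$ and $\tilde J(\sigma,t_0)^4$ respectively. This preserves (\ref{a5}). Identify polynomials in $t$ with their coefficients, and let $\mathcal V\subset\mathbb C^7$ be the Zariski closure of
\[
\big\{\big((\tilde A(\sigma),\tilde B(\sigma)),\ \tilde J(\sigma,\cdot),\ \tilde P(\sigma,\cdot)\big):\sigma\in\tilde U\big\}.
\]
For fixed $\tau$, equation (\ref{a5}) multiplied by $(B-\tilde B)^6$ is polynomial in these seven coordinates. It therefore holds on $\mathcal V$, as does $\tilde J(t_0)=1$. If $\alpha\in\Lambda_\tau$ and $\alpha\ne p_\tau$, then $\alpha_1\ne B(\tau)$ and (\ref{a4}) gives $t=\xi(\tau)$. At that value $J=0$ and $P\neq0$. Consequently
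\begin{equation}\label{a6}
(\alpha,\tilde J,\tilde P)\in\mathcal V\ \text{ and }\ \alpha\in\Lambda_\tau\setminus\{p_\tau\}\quad\Longrightarrow\quad\tilde J(\xi(\tau))=0 .
\end{equation}
Let $\Pi$ be the projection of $\mathcal V$ on the $\alpha$ plane.

Suppose first that the arc $(\tilde A,\tilde B)$ lies on no algebraic curve. By (F1), $\Pi$ contains the complement of an algebraic curve. The real lines that cross $\mathcal E$ twice form a nonempty open subset of $\R^2$, so one of them, $\alpha$, belongs to $\Pi$. It lies on $\Lambda_{\tau_1}\cap\Lambda_{\tau_2}$ for some $\tau_1\ne\tau_2$, and it differs from the tangents $p_{\tau_1}$ and $p_{\tau_2}$. By (\ref{a6}), an affine function $\tilde J$ with $\tilde J(t_0)=1$ has two roots. This is impossible.

Hence the arc lies on an algebraic curve, and a subarc lies on an irreducible curve $\Gamma=\{G=0\}$ of some degree $n$. Shrink $\tilde U$ to this subarc and redefine $\mathcal V$ and $\Pi$. By (F1), $\Gamma\setminus\Pi$ is finite. Differentiating $G(\tilde A,\tilde B)=0$ shows that $\nabla G(\alpha)$ annihilates the coefficient vector of $\tilde J$. This relation is polynomial, so it holds on $\mathcal V$. In the situation of (\ref{a6}), that vector is a nonzero multiple of $(-\xi(\tau),1)$.

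Discard the finitely many $\tau$ for which $\Lambda_\tau$ equals $\Gamma$, is an exceptional tangent in (F3), or meets $\Gamma$ at infinity, at a singular point, or outside $\Pi$. For the remaining $\tau$ we have shown that \textit{$\Lambda_\tau$ is tangent to $\Gamma$ at every intersection point other than $p_\tau$}. Now apply (F2).
\begin{itemize}
\item If $n=1$, the single intersection is transversal and so equals $p_\tau$. The points $p_\tau$ are then collinear, contrary to $\kappa\ne0$.
\item If $n\ge2$, the intersections cannot all be transversal, since one of them would differ from $p_\tau$. By (F3) there is exactly one point of tangency, and it has multiplicity two.
\item If $n\ge3$, there is also a transversal intersection, which must be $p_\tau$. Then the arc $p_\tau$ lies on $\Gamma$, so $\Lambda_\tau$ is tangent to $\Gamma$ at $p_\tau$. This is a contradiction.
\end{itemize}
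So $n=2$. The point of tangency $\alpha(\tau)$ is a rational function of $(\xi,\zeta)$, hence differentiable, and $\alpha_0'+\xi\alpha_1'=0$ by tangency. Differentiating $\alpha_0+\xi\alpha_1=\zeta$ gives $\xi'\alpha_1=\xi'B$. Thus $\alpha(\tau)=p_\tau$, and both arcs lie on the conic $\Gamma$.

On the open set corresponding to $U\times\tilde U$, the numbers $v$ and $w$ are therefore distinct roots of the polynomial $x\mapsto G(y-tx,x)$. This polynomial is not zero, because $\Gamma$ contains no line. Its quadratic coefficient does not depend on $y$ and its linear coefficient is affine in $y$. Hence $s=v+w$ is affine in $y$. This completes the step, and (\ref{a2}) becomes
\begin{equation}\label{a7}
(vwu')_y=-c''-s_yc'\quad\text{on }\cT\times\cY .
\end{equation}

\medskip\noindent\textit{Step 3: If $\Delta(t,\cdot)\not\equiv0$, then $v(t,\cdot)$ and $w(t,\cdot)$ are affine on $\cY$.}
Let $I$ be a component of $\{y:\Delta(t,y)\ne0\}$. By step 2, $s_{yy}=0$ on a neighborhood of $\{t\}\times I$. Hence $s$ and $s_t$ are affine on $I$. Adding $Dv=0$ and $\tilde Dw=0$ gives $4s_t+(s^2+\Delta^2)_y=0$. Thus $\Delta^2$ is a polynomial of degree at most two on $I$.

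If $I$ has a finite endpoint $y_*$, then (\ref{a3}) gives $\Delta=O(|y-y_*|)$, whether or not $y_*\in\cY$. So $y_*$ is a double root of $\Delta^2$, and $\Delta$ is affine on $I$.

Now suppose that $I=\R$ and $\Delta$ is not constant. By symmetry take $\Delta>0$. For some $m>0$, as $|y|\to\infty$,
\[
\Delta=m|y|+O(1),\qquad \Delta_y/\Delta=1/y+O(y^{-2}).
\]
Put $k_\pm=(s_y\pm m)/2$. Then $(v,w)=(k_-,k_+)y+O(1)$ as $y\to+\infty$, and $(v,w)=(k_+,k_-)y+O(1)$ as $y\to-\infty$. By (\ref{a7}), $vwu'=\ell_0+\ell_1y$. If $k_-\ne0$, set $r=(c'+\ell_1/k_-)/m$. Equation (\ref{a1}) gives
\[
L_y=-\frac{1+r}{y}+O(y^{-2})\ \text{ as }y\to+\infty,\qquad
\tilde L_y=-\frac{1-r}{y}+O(y^{-2})\ \text{ as }y\to-\infty .
\]
Integrability of $f$ requires $r>0$ and integrability of $\tilde f$ requires $r<0$, a contradiction. If $k_-=0$, set $r=(c'+\ell_1/k_+)/m$. Then $f$ is of order $|y|^{-1+r}$ at $-\infty$ and $\tilde f$ is of order $y^{-1-r}$ at $+\infty$, which is again a contradiction.

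So $\Delta$ is affine on every component. If a component has an endpoint in $\cY$, then $\Delta_y\ne0$ there. Another component then begins at that point, with the same affine function, and the closures of the two cover $\cY$. Hence $\Delta$ and $s$ are affine on $\cY$.

\medskip\noindent\textit{Step 4: The list.}
Let $u$ be nonconstant. By hypothesis, $v(t,\cdot)$ vanishes on no interval.

Suppose that $\Delta\equiv0$. Then (\ref{a1}) reads $vu'=-c'$. Since $u'\ne0$ on some interval, $c'$ has no zeros, and so neither $v$ nor $u'$ has any. Hence $v_y=-v_t/v=-c''/c'$, and $v$ is affine in $y$. If instead $\Delta\not\equiv0$, fix $t$ with $\Delta(t,\cdot)\not\equiv0$. By step 3 and (\ref{a7}), the functions $v$, $w$ and $\ell=vwu'$ are affine in $y$. In both cases $v(t,\cdot)$ is a nonzero affine function which, by (\ref{a3}), vanishes at every finite endpoint of $\cY$. So $\cY$ is unbounded.

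Let $\cY=(0,\infty)$. Then $v=v_1y$, so $B=v_1(A+tB)$ and $f$ is a scale model. If $\Delta\equiv0$, then $u'=\lambda/y$, which is case iii). Otherwise $w=w_1y$ with $w_1\neq v_1$, and $wu'=\ell/(v_1y)$. By (\ref{a1}), $L_y=-(\gamma_1+1)/y+\gamma_2/y^2$ for some constants. Integrability forces $\gamma_1,\gamma_2>0$, so the errors are inverse gamma. Since $\gamma_2\ne0$, we have $\ell\not\equiv0$ and hence $w_1\ne0$. Thus $u'=\ell/(v_1w_1y^2)$, which is case iv).

Let $\cY=\R$. If $\Delta\equiv0$, then $v$ has no zero and is therefore constant in $y$. So $B$ and $u'$ are constant, which is case i). Otherwise $wu'=\ell/v$ is affine. It is constant if $v$ is nonconstant, because $\ell$ then vanishes at the root of $v$. By (\ref{a1}), $\Delta L_y$ is affine. Now $L_y$ cannot be constant, since $f$ is integrable on $\R$. Hence $\Delta$ has no root and is constant, and $L_y$ and $wu'$ are nonconstant affine functions. It follows that $v$ and $w$ are nonzero constants, $f$ is normal, and $u$ is quadratic. This is case ii).

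For the converse, in i) and iii) the factor $e^{u(y)}$ is a function of $t$ times a function of $\varepsilon$, so it only changes the error distribution. In ii) it gives a normal distribution with affine mean and constant variance. In iv) it gives an inverse gamma distribution with affine scale and constant shape.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem \ref{th:id}}}]
Apply lemma \ref{lem:eq} and theorem \ref{th:rigid}. A constant $u$ means that $\tilde f=f$ and $\tilde b\propto b$, which proves ii). For iii), note that the reweightings in cases i) and iii) of theorem \ref{th:rigid} only change the error distribution. Under overlap, $b$ and $\tilde b$ are bounded below, and they are essentially bounded above because (\ref{eq:sel}) is a probability. So $u$ is bounded, and hence constant if $B$ vanishes on no interval.

Conversely, let $B=0$ on an interval $U$. Take a smooth $u\ge0$, not identically zero, with compact support inside $A(U)$. On $A(U)$ neither $F$ nor $f$ depends on $t$. Therefore $\int e^uf\,dy$ does not depend on $t$, and the reweighted distribution function is $\tilde F=\phi(F)$ for a $C^3$ diffeomorphism $\phi$ of $(0,1)$ other than the identity. This is a different linear quantile model. With $\tilde a=a$ and $\tilde b=be^{-u}$ it has overlap and the same complete-case distribution given $z$.
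\end{proof}

\begin{proof}[\textup{\textbf{Proof of Proposition \ref{pr:limit}}}]
In the first population let $T$ be uniform on $[-1,1]$ and let $\Pb(S=1|Y,T)=(2+T)/4$. Put $r(y)=\Pb(S=1|Y=y)\ge1/4$. Give the second population the distribution $\Pb(dt,dy,S=1)/r(y)$ and the selection probability $r(Y)$. The observed distributions coincide.

For i), let $f(y|t)=1+tg(y)$ on $(0,1)$. Here $g$ is smooth and small, integrates to zero, and vanishes on fixed small neighborhoods of the given levels $\tau_j$. Then $r=(1+g/6)/2$. The second conditional density is proportional to $1+(t-1/6)\tilde g$, where $\tilde g=g-g^2/(6+g)$. For small $g$, the $\tau_j$ quantiles of both populations stay in the region where $g=0$. They are therefore exactly linear in $t$, with slopes
\[
-\int_0^{\tau_j}g\qquad\text{and}\qquad\tau_j\int_0^1\tilde g-\int_0^{\tau_j}\tilde g .
\]
First take $g\not\equiv0$ supported below all the levels. The first slopes are zero and the second are $(1-\tau_j)\int g^2/(6+g)>0$. Now add a small positive bump below all the levels and a negative bump of the same mass above them. The first slopes become negative and the second stay positive.

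For ii), let $Y=T+\varepsilon$ with an independent standard normal error. By the monotone likelihood ratio property, $r$ is strictly increasing. Hence $\E[S(\one\{Y\le A(\tau)+T\}-\tau)/r(Y)]>0$. So the coefficients of the first population violate the first order condition for the intercept in the second.
\end{proof}

\subsection{Estimation}
Let $M$ be the expectation of $M_N$, let $q_\tau(\omega)=\inf_\theta\|M(\omega,\theta,\tau)\|$, and let $Q_0=\int_0^1q_\tau^2\,d\tau$. Products of uniformly bounded Donsker classes are Donsker [van der Vaart and Wellner (1996), section 2.10]. So $\sqrt N(M_N-M)$ is bounded in probability and stochastically equicontinuous, uniformly in all its arguments. The same holds with $\chi(X_i)X_i$ in place of $\one\{X_i\le x\}$. Hence $\sup_\cW|Q_N^{1/2}-Q_0^{1/2}|=O_p(N^{-1/2})$. Since $Q_0(\omega_0)=0$,
\begin{equation}\label{b1}
Q_0(\hat\omega)^{1/2}=O_p(N^{-1/2}).
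\end{equation}
For $\Phi\in C_c^\infty(\mathcal B)$, integration by parts gives
\begin{equation}\label{b2}
\Big|\int\Phi\,r\,d\mu\Big|\le\|\partial_1\cdots\partial_{p-1}\Phi\|\cdot\|\cI r\| .
\end{equation}
Any smooth function agrees on $\cX$ with such a $\Phi$.

Write $h=\omega/\omega_0-1$ and
\[
R_\tau(h,\eta)(x)=K_\tau h(x)+x^\top\eta/J(\tau,x).
\]
Let $\cU\subset(0,1)$ be a compact interval. The constants below may depend on $\cU$. We have $M(\omega,\beta(\tau)+\eta,\tau)=\cI r$ where, uniformly in $x\in\cX$ and $\tau\in\cU$,
\begin{align}
r(x)&=F(x^\top\beta(\tau)+x^\top\eta\,|x)-\tau+O(\|h\|_\infty),\label{b3}\\
r(x)&=R_\tau(h,\eta)(x)+O(|\eta|^2+|\eta|\,\|h\|_\infty)\quad\text{for small }\eta.\label{b4}
\end{align}
There is no term in $\|h\|_\infty^2$ because $M$ is linear in $\omega$. Moreover, for some $c_0>0$,
\begin{equation}\label{b5}
\Big|\int\chi(x)\,x\,\big[F(x^\top\beta(\tau)+x^\top\eta\,|x)-\tau\big]d\mu\Big|\ge c_0\min(|\eta|,1).
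\end{equation}
To see this, take the inner product with $\eta/|\eta|$. Use positive definiteness of $H_\tau$ for small $\eta$, and monotonicity along rays for the rest. Finally, define
\[
e_\tau(h)=\min_\eta\|\cI R_\tau(h,\eta)\|,\qquad \Upsilon(h)=\sup_{\tau\in\cU}\Big|\int\chi\,x\,K_\tau h\,d\mu\Big| .
\]

\begin{lemma}{(Linearization)}\label{lem:lin}
If $\|h\|_\infty$ is small, then $e_\tau(h)\le2q_\tau(\omega)+C\|h\|_\infty\Upsilon(h)$ for all $\tau\in\cU$.
\end{lemma}
\begin{proof}
By (\ref{b2}), (\ref{b3}) and (\ref{b5}), the infimum defining $q_\tau$ is attained at some $\beta(\tau)+\eta$ with $|\eta|\le C\|h\|_\infty$. Write $R=R_\tau(h,\eta)$. By (\ref{b4}), $\|\cI R\|\le q_\tau+C\|h\|_\infty|\eta|$. Since $H_\tau\eta=\int\chi x(R-K_\tau h)\,d\mu$, inequality (\ref{b2}) gives $|\eta|\le C\|\cI R\|+C\Upsilon(h)$. Substitute the second bound into the first and rearrange.
\end{proof}

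\begin{lemma}{(Rank condition)}\label{lem:rank}
Fix $z$ and consider a linear quantile model whose slope vanishes on no interval. Let $h(y)$ be bounded and $C^1$. If $J\cdot K_\tau h$ is affine in $t\in\cT$ for a dense set of $\tau$, then $h$ is constant.
\end{lemma}
\begin{proof}
A change of variables gives
\begin{equation}\label{b6}
K_\tau h=\int_0^\tau h(A+tB)\,d\sigma-\tau\int_0^1h(A+tB)\,d\sigma,\qquad \partial_\tau^2K_\tau h=h'(A+tB)\,J .
\end{equation}
By continuity, $JK_\tau h$ is affine in $t$ for every $\tau$, and its coefficients are $C^2$ in $\tau$. Dividing by $J$ and differentiating twice in $\tau$ shows that $J^4h'(A+tB)$ is a polynomial of degree at most three in $t$.

Let $U$ be a component of $\{B\ne0\}$. For $\tau\in U$, the function $h'$ agrees with a rational function on the interval $A(\tau)+B(\tau)\cT$. These intervals overlap for nearby $\tau$, so it is the same rational function $r$ throughout $U$. If $B'(\tau)=0$, then $r$ is a polynomial. If $B'(\tau)\ne0$, then $r$ vanishes at infinity and its only possible pole is $\zeta=A+\xi B$, where $\xi=-A'/B'$.

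Suppose that $r\ne0$. If $r$ is a polynomial, then $B'=0$ on $U$. Hence $U=(0,1)$ and $\cY=\R$, and $h$ is unbounded. If $r$ is not a polynomial, then $B'$ has no zeros on $U$ and $\zeta$ is constant. Since $\zeta'=B\xi'$, the function $\xi$ is constant too, and $A+tB=\zeta+(t-\xi)B$. At the end of $U$ toward which $|B|$ decreases, $B$ has a finite limit. This limit is zero, either by the definition of $U$ or because the endpoints of $\cY$ do not depend on $t$. So $h'=r$ on an interval that ends at the pole $\zeta$, and $h$ is again unbounded.

Therefore $r=0$ for every $U$. Thus $h'=0$ on a dense subset of $\cY$.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem \ref{th:cons}}}]
Suppose that $Q_0(\omega)=0$. For almost every $\tau$ there is a sequence $\theta_j$ with $\|M(\omega,\theta_j,\tau)\|\to0$. By (\ref{b2}), $\E[\omega X(\one\{Y\le X^\top\theta_j\}-\tau)|S=1]\to0$. The sequence is bounded. Otherwise $|\theta_j|\to\infty$ and $\theta_j/|\theta_j|\to\vartheta$ along a subsequence, and the inner product of this expectation with $\vartheta$ tends to
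\[
\E\big[\omega\,X^\top\vartheta\,(\one\{X^\top\vartheta>0\}-\tau)\big|S=1\big]>0 .
\]
So $M(\omega,\theta,\tau)=0$ for some $\theta$. By continuity in $x$ and $\tau$, the density proportional to $(\omega/\omega_0)f$ has linear quantiles at all levels and all $x\in\cX$. Its quantile functions are $C^3$ because $\omega/\omega_0$ is positive and $C^2$ in $y$. Theorem \ref{th:rigid} applies with the bounded function $u=\log(\omega/\omega_0)$, and the normalization gives $\omega=\omega_0$. Since $Q_0$ is continuous on the compact set $\cW$, (\ref{b1}) implies $\|\hat\omega-\omega_0\|_\infty\overset{p}{\to}0$.

Almost surely, at most $p$ observations lie on any hyperplane $y=x^\top\theta$. The first order condition of (\ref{eq:est}) therefore gives
\[
\frac1N\sum_{i=1}^N\chi(X_i)X_i\,\hat\omega(Y_i,Z_i)\big(\one\{Y_i\le X_i^\top\hat\beta(\tau)\}-\tau\big)=O(1/N).
\]
With (\ref{b3}) and (\ref{b5}), this yields $\hat\beta(\tau)\overset{p}{\to}\beta(\tau)$. For later use, write $\hat h=\hat\omega/\omega_0-1$. Equation (\ref{b4}) and stochastic equicontinuity then give
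\begin{equation}\label{b7}
(H_\tau+o_p(1))\big(\hat\beta(\tau)-\beta(\tau)\big)=-\frac1N\sum_{i=1}^N\chi(X_i)X_im_{i\tau}-\int\chi\,x\,K_\tau\hat h\,d\mu+o_p(N^{-1/2}).
\end{equation}
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem \ref{th:norm}}}]
For any vector $\gamma$, we have $\gamma^\top V\gamma=\int_0^1e_\tau(\gamma^\top k)^2d\tau$. If this is zero, then for almost every $\tau$ the continuous function $JK_\tau(\gamma^\top k)$ is linear on $\cX$. Lemma \ref{lem:rank} and the normalization give $\gamma^\top k=0$, so $\gamma=0$. Thus $V$ is positive definite, and so is the corresponding integral over a sufficiently large $\cU$.

Here $h=(\delta-\delta_0)^\top k+O(|\delta-\delta_0|^2)$. For $\delta$ near $\delta_0$, lemma \ref{lem:lin} gives
\[
|\delta-\delta_0|\le CQ_0^{1/2}+C|\delta-\delta_0|^2 .
\]
By theorem \ref{th:cons} and (\ref{b1}), $\hat\delta-\delta_0=O_p(N^{-1/2})$.

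Let $\delta=\delta_0+\gamma/\sqrt N$ with $\gamma$ in a compact set, and put $\mathbb G_\tau=\sqrt NM_N(\omega_0,\beta(\tau),\tau)$. By (\ref{b2}), (\ref{b3}) and (\ref{b5}), the infimum over $\theta$ may be restricted to $|\theta-\beta(\tau)|=O_p(N^{-1/2})$, uniformly in $\tau\in\cU$. Equation (\ref{b4}) and stochastic equicontinuity give, uniformly in $\gamma$ and $\tau\in\cU$,
\[
N\inf_\theta\|M_N\|^2=\|\bar{\mathbb G}_\tau+\gamma^\top\bar k_\tau\|^2+o_p(1),
\]
where $\bar{\mathbb G}_\tau$ is the residual from the projection of $\mathbb G_\tau$ on $\cI(x/J)$. Both squared norms are $O_p(1)$ uniformly over $\tau\in(0,1)$, as is seen on the left by taking $\theta=\beta(\tau)$. Letting $\cU$ increase to $(0,1)$ shows that
\[
NQ_N=\int_0^1\|\bar{\mathbb G}_\tau+\gamma^\top\bar k_\tau\|^2d\tau+o_p(1)
\]
uniformly on compact sets. The quadratic on the right has Hessian $2V$ and is minimized at $N^{-1/2}\sum_id_i$. This proves the expansion of $\hat\delta$. Substitute it into (\ref{b7}) and apply the central limit theorem to the bounded, mean zero summands.
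\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem \ref{th:np}}}]
Let $I_1\subset\cY$ be a compact interval with $I_0$ in its interior. Choose $\cU$ so that its interior contains the level of interest and all values $F(y|x)$ with $y\in I_1$ and $x\in\cX$. I claim that
\begin{equation}\label{b8}
\Upsilon(h)\le C\int_\cU e_\sigma(h)\,d\sigma\quad\text{whenever $h$ is $C^1$ and $h'$ vanishes outside }I_0 .
\end{equation}
Given the claim, lemma \ref{lem:lin} yields $\Upsilon(\hat h)\le CQ_0(\hat\omega)^{1/2}+o_p(1)\Upsilon(\hat h)$. So $\Upsilon(\hat h)=O_p(N^{-1/2})$ by (\ref{b1}), and (\ref{b7}) proves the theorem.

To prove (\ref{b8}), integrate by parts in $y$ to obtain
\[
\int\chi\,x\,K_\tau h\,d\mu=\int h'(y)\Psi_\tau(y)\,dy,\qquad
\Psi_\tau(y)=\int\chi(x)\,x\,\big[\tau F(y|x)-\min\{F(y|x),\tau\}\big]d\mu .
\]
Because $B(\tau)\ne0$, the coordinate $t$ in the last integral can be replaced by $\tilde y=x^\top\beta(\tau)$. The integrand is compactly supported and is smooth on each of $\{\tilde y\le y\}$ and $\{\tilde y\ge y\}$. Hence $\Psi_\tau(y)$ is $C^\infty$ in $(\tau,y)$.

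Fix $\varphi_0\in C_c^\infty(O)$, nonnegative and not identically zero. For a smooth $\varphi$ supported in $I_1$, define
\[
\Xi(x,\sigma)=\varphi_0(x)\,\varphi(x^\top\beta(\sigma)),\qquad \Theta=\partial_\sigma^2\big(J^3\,\partial_t^4\Xi\big).
\]
Both functions have compact support in $O\times\mathrm{int}\,\cU$. For smooth $\eta(\sigma)$, the function $J^3\partial_\sigma^2(x^\top\eta/J)$ is a polynomial of degree at most three in $t$. Integration by parts therefore gives $\iint\Theta\,x^\top\eta/J\,dx\,d\sigma=0$. By approximation, this holds for every continuous $\eta$. Using (\ref{b6}) and then changing variables from $\sigma$ to $y=x^\top\beta(\sigma)$,
\begin{equation}\label{b9}
\iint\Theta\,R_\sigma(h,\eta(\sigma))\,dx\,d\sigma=\iint(\partial_t^4\Xi)\,J^4\,h'(x^\top\beta(\sigma))\,dx\,d\sigma=\int h'(y)\,\mathcal D\varphi(y)\,dy,
\end{equation}
where
\[
\mathcal D\varphi(y)=\sum_{j=0}^4\binom4j\varphi^{(j)}(y)\int(\partial_t^{4-j}\varphi_0)(x)\,\big[B^jJ^3\big]_{\sigma=F(y|x)}\,dx .
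\]
This is a linear differential operator with smooth coefficients. Its leading coefficient $\int\varphi_0B^4J^3dx$ is positive.

For each component of $\Psi_\tau$, solve $\mathcal D\varphi=\Psi_\tau$ on $I_1$ with zero initial conditions. Multiply the solution by a fixed smooth cutoff that is supported in $I_1$ and equals one near $I_0$. The equation still holds on the support of $h'$. The derivatives of the resulting $\Theta$, of any fixed order, are bounded uniformly in $\tau\in\cU$. In (\ref{b9}), take $\eta(\sigma)$ to be the minimizer that defines $e_\sigma(h)$, which is continuous in $\sigma$. For each $\sigma$, apply (\ref{b2}) with $\Phi$ equal to $\Theta(\cdot,\sigma)$ divided by the density of $\mu$. This gives $|\int h'\Psi_\tau\,dy|\le C\int_\cU e_\sigma(h)\,d\sigma$ uniformly in $\tau\in\cU$, which is (\ref{b8}).
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Corollary \ref{co:te}}}]By unconfoundedness, the probability that $S=1$ and $W=g$ given $(Y(g),X)$ is $\Pb(W=g|X)a_g(X)\cdot b_g(Y(g),Z)$. This has the form (\ref{eq:sel}), so theorem \ref{th:id} identifies $X^\top\beta_g(\tau)$. The remaining claims follow from
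\[
\Pb(Y(g)\le y)=\E\int_0^1\one\{X^\top\beta_g(\tau)\le y\}\,d\tau .\qedhere
\]
\end{proof}

\end{document}
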